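\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\textnormal{d}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\begin{document}

\title{Constant liftings: the exchangeable simplified copulas with smooth positive conditional laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine all exchangeable $d$--copulas, $d\ge3$, that satisfy the simplifying assumption and are regular, in the sense that their conditional distribution functions are smooth with positive densities. They are the Gaussian copulas, the Student copulas, the analogues of the latter with higher even powers in place of squares, and the inverted Dirichlet copulas with their survival copulas, among which is the Clayton family. The classification extends to regular copulas that are simplified for every vine and exchangeable within blocks of at least three variables. Without any symmetry, we show that a regular copula that is simplified for every vine is determined by its bivariate marginals.
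\end{abstract}

\section{Introduction}\label{S:intro}

A classical way of building a multivariate distribution from bivariate ones is to condition on a common variable. Given $2$--copulas $A$, $B$ and a family $\mathbf C=\{C_t\}_{t\in[0,1]}$ of $2$--copulas, Durante, Klement and Quesada-Molina (2007) consider the \textit{$\mathbf C$--lifting}
\[
(A\star_{\mathbf C}B)(u_1,u_2,u_3)=\int_0^{u_2}C_t\Big(\frac{\partial}{\partial t}A(u_1,t),\frac{\partial}{\partial t}B(t,u_3)\Big)\,\d t .
\]
Their Theorem 5.2 says that a $3$--copula lies in the Fr\'echet class $\F(C_{12},C_{13},C_{23})$ exactly when it is a lifting of these marginals in three ways, one for each conditioning variable. The three families $\mathbf C$ are left implicit.

In applications the family is nearly always taken to be constant in $t$. This is the \textit{simplifying assumption}, on which the vine models of Joe (1996), Bedford and Cooke (2002) and Aas et al.\ (2009) rely in practice. It is therefore natural to ask which distributions satisfy it whichever variables are conditioned on. For an exchangeable copula, this is the same as being a simplified vine copula at all.

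The published answers that we know of concern particular classes. After the examples of Mesfioui and Quessy (2008) and Hob\ae k Haff et al.\ (2010), St\"ober, Joe and Czado (2013) showed that, under mild conditions, the only simplified Archimedean copulas are the Clayton copulas, and the only simplified normal scale mixtures are the Gaussian and Student laws. Their proofs work with the generator or the mixing law, a function of one variable. The survey by Nagler (2025) records the same short list. On the other hand, Mroz et al.\ (2021) proved that every empirical copula is simplified for all conditionings. Such copulas are thus uniformly dense, and a classification requires some regularity.

Here we assume no generator and no parametric form. We call a copula \textit{regular} if its conditional distribution functions (briefly, d.f.'s) are smooth with positive densities (Definition \ref{D:reg}). Our results are the following.
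\begin{itemize}
\item[(i)] Among the $d$--copulas with given bivariate marginals, at most one is regular and a constant lifting in every direction (Theorem \ref{T:unique}).
\item[(ii)] If such a copula is exchangeable within blocks of at least three variables, it is a product of Gaussian copulas and copulas of explicit gamma scale mixtures, up to reflections (Theorem \ref{T:main}). In particular, the regular exchangeable simplified vine copulas of dimension $d\ge3$ form exactly four families (Theorem \ref{T:exch}).
\end{itemize}
As a consequence we find all regular Bayesian models whose predictive update, written with copulas as in (Hahn et al., 2018), uses copulas that do not depend on the data (Corollary \ref{C:bayes}). We do not classify copulas without symmetry. Example \ref{X:nosym} shows that no finite-dimensional list exists for them.

The method is to attach to the bivariate marginals one vector field for each variable. The simplifying assumption forces any two of these fields to be in involution. On the diagonal of two exchangeable variables, this condition yields the equation $k_xk_y=k$ and a companion equation of second order, which can be solved completely.

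Section \ref{S:first} contains the definitions, and Section \ref{S:constr} introduces the gamma scale mixtures and the vector fields. Uniqueness in a Fr\'echet class is proved in Section \ref{S:fre}. The possible bivariate marginals are determined in Section \ref{S:comp}, and the classification follows in Section \ref{S:class}.

\section{Preliminaries}\label{S:first}

We refer to (Nelsen, 2006) for copulas and to (Bedford and Cooke, 2002) for vines. Throughout, \textit{smooth} means $C^\infty$. Let $(U_1,\dots,U_d)$ have the $d$--copula $C$ as its d.f. For $j\notin S$, write $F_{j|S}(u_j\mid\mathbf u_S)$ for the conditional d.f.\ of $U_j$ given $\mathbf U_S=\mathbf u_S$.

\begin{defn}\label{D:reg}
$C$ is \textit{regular} if every $F_{j|S}$ has a version that is smooth on the open unit cube and such that $F_{j|S}(\cdot\mid\mathbf u_S)$ is a diffeomorphism of $(0,1)$ for every $\mathbf u_S$.
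\end{defn}

A regular copula has a smooth positive density on the open cube. Its marginals and the copulas of its conditional laws are again regular. The density need not be bounded, so tail dependence is allowed.

\begin{defn}
A regular copula $C$ is a \textit{constant lifting in direction $i$} if the copula of the conditional law of $(U_j)_{j\ne i}$ given $U_i=t$ does not depend on $t$. It is \textit{totally simplified} if it is a constant lifting in every direction.
\end{defn}

For $d=3$ and $i=2$, the first condition reads $C=C_{12}\star_DC_{23}$ for a single $2$--copula $D$. In general it says that the vector $(F_{j|i}(U_j\mid U_i))_{j\ne i}$ is independent of $U_i$. Hence the marginals of a totally simplified copula are totally simplified.

A copula is \textit{simplified for a vine} if, for each edge $(j,l\mid S)$ of that vine, the copula of $(U_j,U_l)$ given $\mathbf U_S=\mathbf u_S$ does not depend on $\mathbf u_S$. By a vine we always mean an R--vine.

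\begin{prop}\label{P:vine}
Let $C$ be regular. If $C$ is simplified for every vine, it is totally simplified. If $C$ is exchangeable and simplified for one vine, it is simplified for every vine.
\end{prop}
\begin{proof}
Decompose the density along a canonical vine with first root $i$. If the pair-copulas are constant, all factors beyond the first tree are functions of the $F_{j|i}$ alone. Their product is the density of the conditional copula given $U_i$, which proves the first claim. For the second, a vine has conditioning sets of every size $0,\dots,d-2$, and any two triples $(j,l\mid S)$ with the same $|S|$ differ by a permutation.
\end{proof}

\section{Two constructions}\label{S:constr}

The first construction provides the examples. Choose exponents $n_i\in\{1,2,4,6,\dots\}$ and numbers $\theta>0$ and $\kappa_i>0$, with $\kappa_i=1/n_i$ whenever $n_i\ne1$. Let $\Sigma$ be a positive definite correlation matrix indexed by $N=\{i:n_i=2\}$. Let $x_i$ range over $(0,\infty)$ if $n_i=1$ and over $\R$ otherwise, and put
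\begin{equation}\label{E:L}
L(\mathbf x)=1+\mathbf x_N^{\top}\Sigma^{-1}\mathbf x_N+\sum_{i\notin N}x_i^{n_i}.
\end{equation}

\begin{defn}
A \textit{gamma scale mixture} is a law with density proportional to
\begin{equation}\label{E:mix}
L(\mathbf x)^{-\theta-\sum_i\kappa_i}\prod_{i:\,n_i=1}x_i^{\kappa_i-1}.
\end{equation}
\end{defn}

This is the law of $(Z_iG^{-1/n_i})_i$, where $G$ is gamma with shape $\theta$, and $\mathbf Z$ is independent of $G$ with density proportional to $e^{-L(\mathbf z)}\prod_{n_i=1}z_i^{\kappa_i-1}$. The cases with equal exponents are classical. They are the inverted Dirichlet laws (Tiao and Guttman, 1965), the Student laws, and certain $L_p$--norm spherical laws (Gupta and Song, 1997). The next proof is the location--scale argument used for Student laws in (St\"ober et al., 2013).

\begin{prop}\label{P:mix}
Let a random vector consist of independent subvectors, each of which is nonsingular normal or, after changes of sign, a gamma scale mixture. Then its copula is regular and simplified for every vine.
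\end{prop}
\begin{proof}
It suffices to treat one subvector, and the normal case is well known. By the stochastic representation, the marginals of \eqref{E:mix} have the same form. Completing the square gives
\[
L(\mathbf x)=L_S(\mathbf x_S)+Q(\mathbf x_{N\setminus S}-A\mathbf x_{N\cap S})+\sum_{j\notin N\cup S}x_j^{n_j},
\]
with a fixed matrix $A$, a fixed quadratic form $Q$ and $L_S\ge1$. Given $\mathbf x_S$, subtract $A\mathbf x_{N\cap S}$ from $\mathbf x_{N\setminus S}$, and divide the $j$--th variable by $L_S^{1/n_j}$ for each $j\notin S$. The resulting law does not depend on $\mathbf x_S$. These maps are increasing in each variable and smooth in $\mathbf x_S$, which gives both assertions.
\end{proof}

The second construction applies to any regular $C$. A \textit{coordinate} on the $i$--th axis is a diffeomorphism $u_i\mapsto x_i$, increasing or decreasing, of $(0,1)$ onto an interval $J_i$. Once coordinates are chosen, $f$ denotes the joint density, $m_i$ the $i$--th marginal density, and $\partial_i=\partial/\partial x_i$. Define
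\[
a_{ji}(x_j,x_i)=-\frac{\partial_iF_{j|i}}{\partial_jF_{j|i}},\qquad V_i=\partial_i+\sum_{j\ne i}a_{ji}\,\partial_j .
\]
The vector fields $V_i$ depend only on the bivariate marginals of $C$, and $a_{ji}\equiv0$ if, and only if, $U_i$ and $U_j$ are independent. A change to coordinates $\tilde x$ multiplies $a_{ji}$ by $(\d\tilde x_j/\d x_j)/(\d\tilde x_i/\d x_i)$.

\begin{prop}\label{P:field}
Let $C$ be regular.
\begin{itemize}
\item[(a)] Every solution of $\d x_j/\d x_i=a_{ji}$ exists, and stays in $J_j$, for all $x_i\in J_i$. If $a_{ji}$ is affine in $x_j$, then it vanishes at each finite endpoint of $J_j$, for all $x_i$.
\item[(b)] If $C$ is a constant lifting in direction $i$, then $V_iF_{j|S}=0$ whenever $i\in S$ and $j\notin S$, and
\begin{equation}\label{E:dens}
V_i\log f=\frac{m_i'}{m_i}-\sum_{j\ne i}\partial_ja_{ji}.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
(a) The solutions are the level curves of $F_{j|i}$, which are graphs over $J_i$ by regularity. In the affine case, the flow maps are increasing affine bijections of $J_j$, so they fix its finite endpoints.

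(b) The map $\mathbf x\mapsto(x_i,(F_{j|i})_{j\ne i})$ is a diffeomorphism onto $J_i\times(0,1)^{d-1}$. It turns $V_i$ into the derivative in the first variable. Let $D$ be the constant conditional copula. In the new variables, $F_{j|S}$ is a conditional d.f.\ of $D$, and the measure $(f/m_i)\,\d\mathbf x$ becomes $\d x_i\otimes\d D$. Hence $V_iF_{j|S}=0$ and $\operatorname{div}((f/m_i)V_i)=0$. The latter is \eqref{E:dens}.
\end{proof}

\section{Constant liftings in a Fr\'echet class}\label{S:fre}

No symmetry is assumed in this section.

\begin{lem}\label{L:erg}
Let $C$ be regular and totally simplified. A smooth function $\varphi$ with $V_i\varphi=0$ for all $i$ is constant.
\end{lem}
\begin{proof}
Let first $d=2$, and put $s=F_{2|1}=\partial C/\partial u_1$ and $t=F_{1|2}=\partial C/\partial u_2$. Then $\varphi=\Phi(s)=\Psi(t)$ with $\Phi$ and $\Psi$ smooth. Suppose that $\Phi'\ne0$ on an interval $I$. Since $\Phi'(s)\,\d s=\Psi'(t)\,\d t$, each level curve of $s$ with value in $I$ is also a whole level curve of $t$, say with value $t(s)$. Where $s\in I$,
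\[
\d\big(C-su_1-t(s)u_2\big)=-(u_1+t'(s)u_2)\,\d s,
\]
so $u_1+t'(s)u_2$ is a function of $s$. These level curves are therefore straight segments. Each projects onto $(0,1)$ on both axes, so each is a diagonal of the square. This cannot hold for every $s\in I$.

For $d>2$ we use induction. In the variables $(u_1,\dots,u_{d-1},F_{d|1,\dots,d-1})$, the fields $V_1,\dots,V_{d-1}$ are those of the marginal copula, by Proposition \ref{P:field}(b). Thus $\varphi=\Phi(F_{d|1,\dots,d-1})$, and likewise $\varphi=\Psi(F_{d-1|1,\dots,d-2,d})$. Fix $u_1,\dots,u_{d-2}$. The case $d=2$, applied to the conditional copula of the last two variables, shows that $\Phi$ is constant.
\end{proof}

\begin{thm}\label{T:unique}
Two regular, totally simplified $d$--copulas with the same bivariate marginals are equal.
\end{thm}
\begin{proof}
They have the same fields $V_i$. By \eqref{E:dens}, these annihilate the ratio of the two densities, which is constant by Lemma \ref{L:erg}.
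\end{proof}

In particular, such a copula is invariant under every permutation of the variables that preserves its system of bivariate marginals.

\section{Compatibility conditions for the bivariate marginals}\label{S:comp}

Throughout this section we assume:
\begin{itemize}
\item[(H)] $C$ is regular and totally simplified. The indices are partitioned into blocks of at least three elements, and $C$ is invariant under permutations within each block.
\end{itemize}
A \textit{twin} of $i$ is another index $i'$ of its block. For every $j$, the index $i$ has a twin different from $j$. Using the same coordinate on the axes $i$ and $i'$, put
\[
e_i(x)=1-a_{i'i}(x,x).
\]
Where $e_i(x_i)\ne0$, define
\[
h_i=\frac1{e_i},\qquad r_i=h_i-1,\qquad b_{ji}=h_i(x_i)\,a_{ji},\qquad W_i=h_iV_i,
\]
\[
\sigma_i(x)=(\partial_{i'}b_{i'i})(x,x),\qquad \mu_i=h_i\,m_i'/m_i .
\]
Note that $b_{i'i}(x,x)=r_i(x)$. When a pair $i\ne j$ is fixed, we write
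\[
x=x_i,\qquad y=x_j,\qquad p=b_{ij},\qquad q=b_{ji},\qquad k=pq,
\]
and subscripts $x,y$ denote derivatives. The functions $e_i$, $h_i$, $r_i$ and $k$ do not depend on the choice of coordinates.

\begin{lem}\label{L:ident}
Let $i\ne j$. On the set where $e_i(x)e_j(y)\ne0$ we have $\Delta:=h_ih_j-k\ne0$ and, in any coordinates and for any third index $l$,
\begin{gather}
[W_i,W_j]=p_xW_i-q_yW_j,\label{E:br}\\
k_y=p\,r_i',\qquad k_x=q\,r_j',\label{E:k}\\
\partial_j(b_{ji}b_{lj})-\partial_i(b_{ij}b_{li})+b_{li}\,\partial_lb_{lj}-b_{lj}\,\partial_lb_{li}=0,\label{E:ring}\\
(qp_x)_y=(\sigma_ip)_x-r_i\,p_{xx},\label{E:second}\\
(\mu_ip)_x+W_ip_x=(\mu_jq)_y+W_jq_y.\label{E:mu}
\end{gather}
\end{lem}
\begin{proof}
Take a twin $i'\ne j$ of $i$, with the same coordinate as $i$. Then $a_{i'j}$ and $a_{ij}$ are the same function. The field $V_i-a_{ji}V_j$ annihilates $F_{i'|ij}$, and its components along $i,j,i'$ are
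\[
1-a_{ij}a_{ji},\qquad 0,\qquad a_{i'i}-a_{i'j}a_{ji}.
\]
If the first vanishes, so does the third, since $\partial_{i'}F_{i'|ij}\ne0$. At $x_{i'}=x$ this would give $e_i(x)=0$. Hence $\Delta\ne0$.

Consequently there are functions $\alpha,\beta$ of $(x,y)$ such that $[W_i,W_j]-\alpha W_i-\beta W_j$ has no components along $i$ and $j$. This field annihilates every $F_{l|ij}$, so it is zero. Its component along $i$, and its component along $i'$ at $x_{i'}=x$, give
\begin{align*}
h_ip_x+qp_y-p\,h_i'&=\alpha h_i+\beta p,\\
r_ip_x+qp_y-p\,r_i'&=\alpha r_i+\beta p.
\end{align*}
As $h_i-r_i=1$, subtraction yields $\alpha=p_x$. In the same way, a twin of $j$ yields $\beta=-q_y$. This proves \eqref{E:br}, and either line now gives the first half of \eqref{E:k}. The second half is symmetric.

Equation \eqref{E:ring} is the component of \eqref{E:br} along $l$. To get \eqref{E:second}, take $l=i'$, differentiate in $x_{i'}$ and set $x_{i'}=x$. Finally, let $f_{ij}$ be the density of the pair. By \eqref{E:dens},
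\begin{equation}\label{E:pair}
W_i\log f_{ij}=\mu_i-q_y,\qquad W_j\log f_{ij}=\mu_j-p_x.
\end{equation}
Applying \eqref{E:br} to $\log f_{ij}$ gives \eqref{E:mu}.
\end{proof}

Consider an interval of the $i$--th axis on which $e_i\ne0$ and $r_i'\ne0$. The identities above are local, so we may use $x=r_i$ as the coordinate there. Let $j$ be a twin of $i$, with the same coordinate. Then $k$ is symmetric and, by \eqref{E:k}, $k_xk_y=k$. On the diagonal we have $k_x=k_y=x$ and $k_{xy}=\sigma_i$, hence $k_{xx}=k_{yy}=1-\sigma_i$. The mixed second derivative of $k_xk_y=k$, evaluated on the diagonal, gives
\[
x\sigma_i'=(2\sigma_i-1)(1-\sigma_i).
\]
Therefore
\begin{equation}\label{E:sigma}
\sigma_i(x)=1+\frac{v}{2(x-v)}
\end{equation}
for some $v\in\R\cup\{\infty\}$, where $v=0$ means $\sigma_i\equiv1$ and $v=\infty$ means $\sigma_i\equiv\frac12$. If the interval contains $x=0$, then $v$ is the same on both sides, being determined by $\sigma_i(0)$ and $\sigma_i'(0)$. We call $v$ the \textit{vertex} of the interval.

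\begin{lem}\label{L:local}
Let $i\ne j$ be arbitrary. Take such intervals on the axes $i$ and $j$, with coordinates $x=r_i$, $y=r_j$ and vertices $v$, $w$. Near each point of a dense open subset of their product, the following holds.
\begin{itemize}
\item[(a)] If $v=\infty$, then $k$ is a constant multiple of the square of an affine function.
\item[(b)] If $v$ and $w$ are finite, then $k$ has one of the forms
\begin{equation}\label{E:forms}
0,\qquad (x-\xi)(y-\eta),\qquad \pm\Big(\rho+\sqrt{|(x-v)(y-w)|}\Big)^2,
\end{equation}
where $\xi,\eta,\rho$ are constants and $\pm$ is the sign of $(x-v)(y-w)$.
\end{itemize}
\end{lem}
\begin{proof}
We may work where $k\ne0$. Here $p=k_y$ and $q=k_x$, and $qp_x=q-pq_x$. Integrating \eqref{E:second} in $y$ therefore gives
\begin{equation}\label{E:omega}
(x-p)q_x+(1-\sigma_i)q-\sigma_i'k=\omega(x)
\end{equation}
for some function $\omega$. The field $Z=p\,\partial_x+q\,\partial_y$ satisfies $Zp=p$ and $Zq=q$, because $p_x=q_y$. So $Z$ annihilates
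\[
\xi=x-p,\qquad\eta=y-q,\qquad t=q/p.
\]
On a dense open set, $t$ is either locally constant or has nonzero gradient.

Suppose that $t$ is constant. From $k=tp^2$ we get $p_x=\frac12$ and $p_y=\frac1{2t}$, so $p$ is affine and $q_x=t/2$. The left side of \eqref{E:omega} becomes $t\big(\frac x2+(\frac12-\sigma_i)p-\sigma_i'p^2\big)$. It does not depend on $y$, so $\sigma_i\equiv\frac12$. Thus $v=\infty$, and $k$ has the form stated in (a).

Suppose now that $\d t\ne0$. Then $(x,t)$ are local coordinates, and $\xi,\eta$ are functions of $t$. We have $k=t(x-\xi)^2$ and $y=\eta+t(x-\xi)$. Differentiating in $t$ at fixed $x$ and using $k_y=p$, we find $\eta'=-t\xi'$ and $\partial y/\partial t=x-\xi-2t\xi'$. Hence
\[
q_x=-\eta'\,t_x=\frac{-t^2\xi'}{x-\xi-2t\xi'} .
\]
By \eqref{E:sigma}, the left side of \eqref{E:omega} is a rational function of $x$ for each $t$, and this function cannot depend on $t$. If $v=\infty$, it grows like $tx/2$, which is impossible. So $v$ is finite, and the function is
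\[
\frac{-t^2\xi\xi'}{x-\xi-2t\xi'}+\frac{v\,t\,(v-\xi)(x-\xi)}{2(x-v)^2}.
\]

We claim that either $\xi$ is constant, or $t(\xi-v)^2$ is a nonzero constant. For $v\ne0$ this follows from the coefficient of $(x-v)^{-2}$. Let $v=0$, with $\xi$ not constant. Then the pole $x_0=\xi+2t\xi'$ is constant, and so is the nonzero residue $t\xi(\xi-x_0)/2$. The first fact makes $t(\xi-x_0)^2$ constant. Hence $\xi/(\xi-x_0)$ is constant, and $x_0=0$. The claim follows.

If $\xi$ is constant, so is $\eta$, and $k=pq$ has the second form in \eqref{E:forms}. Otherwise $\xi+2t\xi'=v$. Then
\[
y-t(x-v)=\eta-t(\xi-v)
\]
has zero derivative in $t$, so it equals a constant $w_0$, and $(\eta-w_0)^2/t$ is a nonzero constant. The claim with $i$ and $j$ interchanged shows that $(\eta-w)^2/t$ is also constant, so $w_0=w$. Substituting $t=(y-w)/(x-v)$ in $k=t\big((x-v)-(\xi-v)\big)^2$ gives the third form.
\end{proof}

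We pass from local to global forms by the following remark.
\begin{itemize}
\item[(P)] If a smooth function on a rectangle is locally a polynomial of degree at most $M$ on a dense open set, then it is a single polynomial.
\end{itemize}
Indeed, its derivatives of order $M+1$ vanish everywhere.

\begin{prop}\label{P:one}
For every $i$, the function $e_i$ has no zero. If $r_i$ is not constant, there are a coordinate $x$, an exponent $n\in\{1,2,4,6,\dots\}$ and constants $\theta,\kappa>0$ and $v\ne-1$ such that
\begin{equation}\label{E:one}
r_i=v+(1+v)x^n,\qquad m_i\propto|x|^{n\kappa-1}(1+x^n)^{-\theta-\kappa}.
\end{equation}
Here $J_i=(0,\infty)$ if $n=1$, while $J_i=\R$ and $\kappa=1/n$ otherwise. Every interval on which $r_i'\ne0$ has vertex $v$.
\end{prop}
\begin{proof}
Let $j$ be a twin of $i$. We drop the index $i$, and write $B=C_{ij}$ and $c$ for the density of $B$. The function $k$ is symmetric and equals $r^2$ on the diagonal.

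Suppose that $r'=0$ wherever $e\ne0$. Then $e$ is constant. Since $\frac{\d^2}{\d u^2}B(u,u)=2c(u,u)e(u)$, the value $e=0$ would give $B(u,u)=u$, which contradicts regularity. So $e\neq0$ and $r$ is constant.

Otherwise, let $I$ be a component of the nonempty open set where $e\ne0$, $r'\ne0$ and $r$ differs from the local vertex. Let $v$ be the vertex of $I$.

\smallskip
\textit{Step 1: the law on $I\times I$.} Let $v$ be finite. Write $r=v+\varepsilon X^2$ with $X>0$ and $\varepsilon=\pm1$, and let $Y$ be the same coordinate on the axis $j$. By Lemma \ref{L:local} and (P), $k$ has one of the forms \eqref{E:forms} on all of $I\times I$. Compare these with the diagonal value $r^2$. The first form is excluded. The second forces $\xi=\eta=0$, hence $\sigma\equiv1$ in the coordinate $r$, and $v=0$. The third forces $\rho=\varepsilon v$. In both cases, using \eqref{E:k},
\begin{equation}\label{E:kI}
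k=(v+\varepsilon XY)^2,\qquad p=q=v+\varepsilon XY .
\end{equation}
Now \eqref{E:mu} says that $v\mu'(X)+\varepsilon Y(X\mu(X))'$ is symmetric in $X,Y$. Its mixed derivative shows that $X\mu=c_2X^2+c_1X+c_0$, and substitution gives $c_1=vc_0=0$. Since $\mu=hm'/m$,
\begin{equation}\label{E:mI}
m\propto X^{\gamma}|h|^{\lambda}\quad\text{for some }\gamma,\lambda,\qquad\text{with }\gamma=0\text{ if }v\ne0 .
\end{equation}
By \eqref{E:k}, $W_i\log|\Delta|=r'$. The system \eqref{E:pair} determines $f_{ij}$ up to a factor, and it is solved by $(XY)^\gamma|\Delta|^{\lambda-(\gamma+1)/2}$. As $\Delta=1+2r$ on the diagonal,
\begin{equation}\label{E:diag}
c(u,u)\propto|1+2r|^{\lambda-(\gamma+1)/2}\,|1+r|^{-2\lambda},\qquad u\in I.
\end{equation}

Let $v=\infty$, and use $x=r$. Lemma \ref{L:local}(a), (P) and symmetry give $k=(x+y)^2/4$, so $p=q=(x+y)/2$. By \eqref{E:mu}, $(x+y)\mu'(x)+\mu(x)$ is symmetric. This makes $\mu$ quadratic, and then equal to a constant $\lambda$. Thus $m\propto|h|^\lambda$ and $f_{ij}\propto|\Delta|^{\lambda-1/2}$, and \eqref{E:diag} holds with $\gamma=0$.

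\smallskip
\textit{Step 2: the endpoints of $I$.} Let $u_0\in(0,1)$ be an endpoint of $I$. If $e(u_0)=0$, then $|r|\to\infty$ at $u_0$. Integrability of $m$ gives $2\lambda+\gamma+1<0$, for finite and infinite $v$ alike. Then \eqref{E:diag} tends to infinity, against the continuity of $c$. So $e(u_0)\ne0$, and $r$ is smooth near $u_0$.

If $r(u_0)\ne v$, the formula for $m$ shows that $\d r/\d u$ has a nonzero limit at $u_0$. This contradicts the maximality of $I$. Hence $v=r(u_0)$ is finite and $X\to0$. By \eqref{E:mI}, $\gamma>-1$ and $|r-v|$ is asymptotic to a positive multiple of $|u-u_0|^n$, where $n=2/(\gamma+1)$. Since $r$ is smooth, $n$ is an integer and $r'\ne0$ on a punctured neighbourhood of $u_0$.

So another component $I'$ adjoins $I$ at $u_0$. By the same argument it has the same $v$ and $n$. As $|r-v|$ is strictly monotone on $I$ and on $I'$, neither has a second endpoint in $(0,1)$. Therefore
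\[
(0,1)=I\qquad\text{or}\qquad(0,1)=I\cup\{u_0\}\cup I',
\]
and $e$ has no zero.

\smallskip
\textit{Step 3: the range of the coordinate.} If $v=\infty$, then $I=(0,1)$ and $a_{ji}=(x+y)/(2h(x))$. Proposition \ref{P:field}(a) gives $J_i=\R$. This is impossible, because $h=1+x$ has no zero.

Let $v$ be finite and nonzero, so that $\gamma=0$. If $u_0$ is present, then $n=2$, and $X$ extends, with a change of sign, to a coordinate on $(0,1)$. By Lemma \ref{L:local} and (P), \eqref{E:kI} holds on the whole square. Proposition \ref{P:field}(a) shows that $X$ ranges over $\R$. Since $h=1+v+\varepsilon X^2$ has no zero, $\varepsilon(1+v)>0$. With $x=X/\sqrt{|1+v|}$ we get $r=v+(1+v)x^2$, and $m=K(1+x^2)^\lambda$ on each half-line.

Let $v=0$. In $I\times I$, the curves of Proposition \ref{P:field}(a) are $Y=\mathrm{const}\cdot|h(X)|^{1/2}$. While the first variable stays in $I$, they cannot reach $Y=0$, so the second variable stays in $I$ too. Hence $X(I)$ is invariant under a nontrivial dilation and its inverse, and $X(I)=(0,\infty)$. As $h\ne0$, we have $\varepsilon=1$. If $I=(0,1)$, take $x=r$, $n=1$ and $\kappa=(\gamma+1)/2$. Otherwise $r>0$ on both $I$ and $I'$, so $n$ is even. Then $r=x^n$ for a coordinate $x$ with range $\R$, and \eqref{E:mI} becomes $m=K(1+x^n)^\lambda$ on each half-line.

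Whenever there are two half-lines, $K$ and $\lambda$ agree on them, because $m$ is smooth at $0$. Finally, integrability of $m$ gives $\kappa>0$ and $\theta:=-\lambda-\kappa>0$.
\end{proof}

Call $i$ a \textit{normal index} if $r_i$ is constant. From now on, a normal index carries the increasing coordinate in which $m_i$ is the standard normal density. Every other index carries the coordinate of Proposition \ref{P:one}, with constants $n_i,\kappa_i,\theta_i,v_i$. We make the same choice throughout each block.

\begin{prop}\label{P:two}
Let $i\ne j$.
\begin{itemize}
\item[(a)] If both indices are normal, then $a_{ji}=a_{ij}=\rho_{ij}$ is a constant.
\item[(b)] If exactly one of them is normal, then $U_i$ and $U_j$ are independent.
\item[(c)] If neither is normal, then either $U_i$ and $U_j$ are independent, or
\begin{equation}\label{E:two}
a_{ji}=\frac{n_i}{n_j}\cdot\frac{\rho_{ij}+x_i^{n_i-1}x_j}{1+x_i^{n_i}},
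\end{equation}
where the constant $\rho_{ij}=\rho_{ji}$ is zero unless $n_i=n_j=2$.
\end{itemize}
\end{prop}
\begin{proof}
(a) By \eqref{E:k}, $k$ is constant. Suppose first that $k=0$. In uniform coordinates, $B=C_{ij}$ then satisfies $B_{xx}B_{yy}\equiv0$. Let $O$ be the open set of those $x$ for which $\phi=B_{xx}(x,\cdot)$ is not identically zero. Wherever $\phi\ne0$ we have $\phi''=0$. Take a maximal interval on which $\phi$ is a nonzero affine function. At an endpoint inside $(0,1)$, either $\phi$ or $\phi'$ would be nonzero, so $\phi''$ would vanish nearby. Hence $\phi$ is affine on $(0,1)$ and has at most one zero. For $x\in O$ it follows that $B_{yy}(x,\cdot)\equiv0$, that is, $B(x,y)=xy$. As $O$ is open, this gives $\phi\equiv0$. So $O$ is empty, the pair is independent, and (a) holds with $\rho_{ij}=0$.

Now let $k\ne0$. We show that $p$ is a function of $x$ times a function of $y$. Relabel $i$, $j$ and a twin $i'\ne j$ as $1,2,3$. If $r_1=0$, then $b_{13}b_{31}=r_1^2=0$, so $b_{31}\equiv0$ by the previous paragraph. Then \eqref{E:ring} says that $p(x_3,y)/p(x_1,y)$ does not depend on $y$, as required.

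If $r_1\ne0$, the three products $b_{12}b_{21}$, $b_{23}b_{32}$, $b_{31}b_{13}$ are nonzero constants. Put
\[
\Theta=b_{12}b_{23}b_{31},\qquad s_1=\frac{b_{31}}{b_{21}},\qquad s_2=\frac{b_{12}}{b_{32}},\qquad s_3=\frac{b_{23}}{b_{13}} .
\]
Then $\delta=s_1s_2s_3$ is a constant multiple of $\Theta^2$. The three cyclic instances of \eqref{E:ring} read
\[
\begin{pmatrix}1&s_3&1/s_2\\ 1/s_3&1&s_1\\ s_2&1/s_1&1\end{pmatrix}\nabla\Theta=0,
\]
and the determinant is $(\delta-1)^2/\delta$. So $\delta$ is locally constant where $\delta\ne1$. Since $\delta=1$ on $x_1=x_3$, we get $\delta\equiv1$. Thus $\Theta$ is constant, and fixing $x_3$ shows that $p=b_{12}$ is a product.

We can now choose coordinates in which $p$, and hence $q$, is a nonzero constant. By Proposition \ref{P:field}(a), both coordinates range over $\R$. By \eqref{E:mu}, $p\mu_i'(x)=q\mu_j'(y)$, so $\log m_i$ and $\log m_j$ are quadratic and the marginals are normal. After standardization, $\mu_i=-h_ix$ and $\mu_j=-h_jy$, and the same equation gives $a_{ij}=a_{ji}$.

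\smallskip
(b) Let $i$ be the normal index. By \eqref{E:k}, $k=k(x)$ and $q\,r_j'(y)=k'(x)$. If $n_j$ is even, then $r_j'(0)=0$, so $k'=0$. If $n_j=1$, then $q$ does not depend on $y$, and it vanishes by Proposition \ref{P:field}(a). In both cases $q\equiv0$.

\smallskip
(c) By \eqref{E:one}, the forms \eqref{E:forms} are locally polynomials of bounded degree in the two coordinates, provided that a coordinate with exponent $1$ is replaced by its square root. By (P), $k$ is globally one of
\[
0,\qquad(r_i-\xi)(r_j-\eta),\qquad(1+v_i)(1+v_j)\big(\rho+x^{n_i/2}y^{n_j/2}\big)^2\quad(\rho\ne0).
\]
We use $a_{ji}=k_x/(h_ir_j')$, where $h_i=(1+v_i)(1+x^{n_i})$. The first form gives independence. For the other two, $(n_j/n_i)(1+x^{n_i})\,a_{ji}$ equals, respectively,
\[
x^{n_i-1}y+\frac{v_j-\eta}{1+v_j}\,x^{n_i-1}y^{1-n_j}\qquad\text{and}\qquad x^{n_i-1}y+\rho\,x^{n_i/2-1}y^{1-n_j/2}.
\]
In the first expression $\eta=v_j$. This follows from smoothness at $y=0$ if $n_j$ is even, and from Proposition \ref{P:field}(a) if $n_j=1$. In the second, smoothness excludes $n_j\ge4$, and Proposition \ref{P:field}(a) in the coordinate $\sqrt y$ excludes $n_j=1$. So $n_j=2$, and by symmetry $n_i=2$. This gives \eqref{E:two}.
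\end{proof}

\section{The classification}\label{S:class}

We can now recover the whole copula from its bivariate marginals.

\begin{thm}\label{T:main}
Let $C$ be a regular $d$--copula that is invariant under permutations within the blocks of a partition of $\{1,\dots,d\}$, each block having at least three elements. The following are equivalent.
\begin{itemize}
\item[(i)] $C$ is totally simplified.
\item[(ii)] $C$ is simplified for every vine.
\item[(iii)] $C$ is the copula of a random vector consisting of independent subvectors, each of which is nonsingular normal or, after changes of sign, a gamma scale mixture.
\end{itemize}
\end{thm}
\begin{proof}
Propositions \ref{P:mix} and \ref{P:vine} give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i), so that (H) holds, and use the coordinates of Proposition \ref{P:two}.

Call two non-normal indices \textit{linked} if \eqref{E:two} holds for them. Suppose that $i$ is linked to $j$ and to $l$, while $U_j$ and $U_l$ are independent. Then \eqref{E:ring} gives $\partial_i(b_{ij}b_{li})=0$. But by \eqref{E:two}, $b_{ij}b_{li}$ is a polynomial of degree $n_i\ge1$ in $x_i$, a contradiction. So the non-normal indices split into classes of mutually linked ones. Let the normal indices form one further class.

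Two variables from different classes are independent. Hence the product of the marginals of $C$ on the classes has the same bivariate marginals as $C$. This product is regular and totally simplified, so it equals $C$ by Theorem \ref{T:unique}. It remains to identify the marginal on one class. Let $f$ and $V_i$ now refer to this marginal, and put $\rho_{ii}=1$.

For the normal class, let $\Sigma=(\rho_{ij})$. We have $V_i=\sum_j\rho_{ij}\partial_j$ and, by \eqref{E:dens}, $V_i\log f=-x_i$. If $\Sigma\mathbf w=0$, then $\mathbf w^\top\mathbf x$ is annihilated by all $V_i$, so $\mathbf w=0$ by Lemma \ref{L:erg}. The same lemma shows that $\log f+\frac12\mathbf x^\top\Sigma^{-1}\mathbf x$ is constant. Since $f$ is integrable, it is a nonsingular normal density.

For a linked class, put $z_i=x_i^{n_i-1}$ and
\[
T_i=\frac{1+x_i^{n_i}}{n_i}\,V_i=\frac1{n_i}\sum_j\rho_{ij}\partial_j+z_i\sum_j\frac{x_j}{n_j}\,\partial_j .
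\]
Let $g=f/\prod_{n_j=1}x_j^{\kappa_j-1}$. From \eqref{E:dens} and \eqref{E:one} we get
\[
T_i\log g=-\tau_iz_i,\qquad\text{where }\tau_i=\theta_i+\sum_j\kappa_j .
\]
Each $T_i$ is a constant multiple of $W_i$, so \eqref{E:br} gives $[T_i,T_j]=(z_j/n_i)T_i-(z_i/n_j)T_j$. Apply this to $\log g$, using $T_iz_j=\rho_{ij}/2+(1-1/n_j)z_iz_j$ for $i\ne j$. The result is
\[
(\tau_i-\tau_j)\big(\rho_{ij}/2+z_iz_j\big)=0 .
\]
So the $\tau_i$ have a common value $\tau$, and the $\theta_i$ have a common value $\theta$.

Let $\Sigma=(\rho_{ij})$, indexed by the set $N$ of indices in the class with $n_i=2$. If $\Sigma\mathbf w=0$, then $P=(\mathbf w^\top\mathbf x_N)^2$ satisfies $T_iP=z_iP$ for all $i$. By Lemma \ref{L:erg}, $g^{1/\tau}P$ is constant, which forces $\mathbf w=0$. So $\Sigma$ is invertible, and we may define $L$ by \eqref{E:L}. It also satisfies $T_iL=z_iL$, so $g^{1/\tau}L$ is constant. As $L$ is positive near the origin, it is positive everywhere. Hence $\Sigma$ is positive definite, and $f$ is of the form \eqref{E:mix}. Changes of sign account for the decreasing coordinates.
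\end{proof}

With a single block, one vine or one direction is enough.

\begin{thm}\label{T:exch}
Let $C$ be a regular exchangeable $d$--copula, $d\ge3$. Then $C$ is simplified for some vine if, and only if, it is a constant lifting in some direction. This happens exactly when $C$ is one of the following:
\begin{itemize}
\item[(a)] a Gaussian copula with all correlations equal to some $\rho\in(-\frac1{d-1},1)$;
\item[(b)] a Student copula with such correlations and $\nu>0$ degrees of freedom;
\item[(c)] the copula of the density on $\R^d$ proportional to
\[
(1+x_1^n+\dots+x_d^n)^{-\theta-d/n},\qquad\theta>0,\quad n\in\{4,6,8,\dots\};
\]
\item[(d)] the copula, or the survival copula, of the density on $(0,\infty)^d$ proportional to
\[
(x_1\cdots x_d)^{\kappa-1}(1+x_1+\dots+x_d)^{-\theta-d\kappa},\qquad\theta,\kappa>0 .
\]
\end{itemize}
\end{thm}
\begin{proof}
By exchangeability and Proposition \ref{P:vine}, either property makes $C$ totally simplified. In the proof of Theorem \ref{T:main}, all axes then carry the same coordinate and all $\rho_{ij}$, $i\ne j$, are equal. There is a single class, because independent twins have $r_i\equiv0$ and are normal. This gives (a)--(d). The converse follows from Propositions \ref{P:mix} and \ref{P:vine}.
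\end{proof}

The Clayton copula with parameter $1/\theta$ is the survival copula in (d) with $\kappa=1$. In terms of Fr\'echet classes, Theorems \ref{T:unique} and \ref{T:exch} give the following at once.

\begin{cor}
Let $B$ be a symmetric $2$--copula. The class $\F(B,B,B)$ contains a regular copula whose three lifting families are constant if, and only if, $B$ is the bivariate marginal of one of the copulas \textnormal{(a)--(d)} with $d=3$. That element of $\F(B,B,B)$ is then unique.
\end{cor}

Next, let $U_1,U_2,\dots$ be an infinite exchangeable sequence of uniform variables whose finite-dimensional copulas are regular. Let $p_l$ and $P_l$ be the predictive density and d.f.\ after $l$ observations. Then
\[
p_l(u)=c_l\big(P_{l-1}(u),P_{l-1}(U_l)\big)\,p_{l-1}(u),
\]
where $c_l$ is the copula density of $(U_l,U_{l+1})$ given $U_1,\dots,U_{l-1}$. Hahn et al.\ (2018) use this recursion with $c_l$ depending on the sample only through its size, and they compute $c_l$ for the exponential and normal models. We can now say exactly when this is possible.

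\begin{cor}\label{C:bayes}
For such a sequence, all the $c_l$ are free of the data if, and only if, there is a strictly monotone $\psi$ such that the $\psi(U_l)$ are conditionally i.i.d.\ with one of the following laws. Here $G$ has a gamma prior and $\tau\ge0$ is fixed.
\begin{itemize}
\item[(a)] $\mathcal N(M,1)$, where $M\sim\mathcal N(0,\tau)$;
\item[(b)] $\mathcal N(M,1/G)$, where $M\sim\mathcal N(0,\tau/G)$ given $G$;
\item[(c)] the law with density proportional to $\exp(-Gx^n)$, for a fixed $n\in\{4,6,\dots\}$;
\item[(d)] the gamma law with a fixed shape and rate $G$.
\end{itemize}
\end{cor}
\begin{proof}
By exchangeability, the condition says that every finite-dimensional copula is simplified for every vine, so Theorem \ref{T:exch} applies. The coordinate and the parameters were computed from the bivariate marginal, so they are the same for all $d$. In the first two cases, $\rho>-1/(d-1)$ for all $d$ means $\rho\ge0$, and we take $\tau=\rho/(1-\rho)$. The four models have precisely the copulas listed in Theorem \ref{T:exch}.
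\end{proof}

We close by showing that the hypotheses cannot simply be dropped. Blocks of two elements do not suffice in Theorem \ref{T:main}, since every regular symmetric $2$--copula is trivially totally simplified.

\begin{exmp}\label{X:nosym}
Let $\phi$ and $\chi$ be nonzero smooth functions with $|\phi|,|\chi|<1$, whose integrals in each variable vanish. Let their supports be compact subsets of $(0,1)\times(0,\frac12)$ and $(0,1)\times(\frac12,1)$, respectively. Then
\[
1+\phi(u_1,u_3)+\chi(u_2,u_3)=\big(1+\phi(u_1,u_3)\big)\big(1+\chi(u_2,u_3)\big)
\]
is the density of a regular $3$--copula. Its conditional copulas given $U_1$, $U_2$ and $U_3$ have densities $1+\chi$, $1+\phi$ and $1$, because $F_{3|1}=u_3$ for $u_3\ge\frac12$ and $F_{3|2}=u_3$ for $u_3\le\frac12$. Thus, without symmetry, there is an infinite-dimensional family of regular totally simplified copulas that do not split into independent parts.
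\end{exmp}

\begin{exmp}
Regularity is needed as well. The location--scale argument of Proposition \ref{P:mix} applies to the exchangeable Dirichlet and Pearson type II laws, whose copula densities vanish on part of the cube. It also applies to $(1+\sum_i|x_i|^n)^{-\theta-d/n}$ with $n$ odd. The copula density is then positive and $n-1$ times continuously differentiable, but not smooth. So the list in Theorem \ref{T:exch} would be incomplete under any finite order of differentiability.
\end{exmp}

\end{document}
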